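# The Learning Rate Clip in ZO-AdaBound Has a Sharp, Dimension-Free Cost

Claude

*Autonomous unpublished manuscript*

## I. Introduction

When a loss can be evaluated but not differentiated, its gradient can be replaced by a finite difference along a random direction. The simplest zeroth-order (ZO) method of this kind is ZO-SGD. After $T$ steps in $d$ variables, its expected squared gradient norm is $O(d/T+\sigma\sqrt{d/T})$, where $\sigma^2$ is the variance of the sample gradients [9].

Adam [10] gives each coordinate its own learning rate. This rate is correlated with the gradient it multiplies, and the resulting bias can prevent convergence [12]. AdaBound [11], [13] limits the bias by clipping the rate to an interval $[\eta_l(t),\eta_u(t)]$. For ZO methods the bias looks more dangerous, because the random direction multiplies the second moment of the gradient by $d$.

Existing ZO analyses control it in several ways. ZO-AdaMM [2] forces the rates to be monotone and obtains $O(d/\sqrt T)$ for bounded gradients. The analysis in [14] lets $\beta_2$ tend to one with the target accuracy. The authors of [5] observe that ZO second moments are nearly equal across coordinates and study a scalar learning rate. Their bound assumes bounded gradients and retains a term of order $d\sigma^2$.

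Chua and Yin [4] introduced ZO-AdaBound. Their main result, Proposition 10, bounds the entries of the sample gradients by $\kappa$ and those of the ZO gradients by $G_{zo}$, and requires $\sum_t t^{-1/2}|\eta_u(t)-\eta_l(t-1)|\le M$. It states an $O(d^2/T)$ bound on the squared gradient norm weighted by the learning rate, which corresponds to $O(d^2/\sqrt T)$ without the weight. (The proof there gives $d^3\log T$ in place of $d^2$.) The clip contributes $dM\kappa G_{zo}/T$ to the stated bound, and intervals that stay open or close slowly are not covered. What does an open interval really cost?

## II. Our Contributions

We answer this question for the unmodified algorithm. Let $\sigma^2$ and $\lambda$ bound the trace and the largest eigenvalue of the covariance of the sample gradients, and let $\rho=\eta_u/\eta_l-1$. For fixed $\beta_1^2<\beta_2<1$, tuned bounds give

$$\mathbb E\|\nabla f(\mathbf x_R)\|^2\le C\left(\frac{dL\Delta}{T}+\sigma\sqrt{\frac{dL\Delta}{T}}\right)+C_0\,\lambda\rho^2(1-\beta_2)\log^2\frac{e}{1-\beta_2}.\tag{1}$$

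Here $L$ is the smoothness constant, $\Delta$ is the initial gap, $C$ depends only on $\beta_1,\beta_2,\rho$, and $C_0$ is absolute.

- The first two terms are the rate of ZO-SGD. We need neither bounded gradients nor summable gaps.
- The last term contains neither $d$ nor $\sigma^2$, and $\lambda$ can be as small as $\sigma^2/d$. For $\rho\le1$ we prove a worst-case lower bound that matches this term up to the logarithmic factor in $1-\beta_2$.
- First order AdaBound can have limiting error of order at least $d\lambda\rho^2(1-\beta_2)$. Replacing its gradients by ZO gradients can therefore make it more accurate by a factor of order $d$.
- On noiseless problems the interval never has to close, and ZO-AdaBound attains the optimal query complexity.

We know of no earlier bound for a coordinatewise Adam-type ZO method in which the bias is governed by $\lambda$.

Three ideas come from earlier work. Symmetric noise is known to reduce the bias of clipping [3]. Comparing an algorithm with a copy frozen at one point is classical [1], and was applied to Adam in [6]. Our lower bound uses the rare large gradients of [12]. The new step is to show that the random direction makes the biases of all coordinates depend, up to a square-summable error, on one scalar: the norm of the sample gradient.

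## III. Preliminaries

Products, squares and square roots of vectors are taken entry by entry. The norm $\|\cdot\|$ is Euclidean, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The positive constants $C_0,c_0$ are absolute. All constants may change from line to line.

### A. ZO Oracle Gradients

We minimize $f=\mathbb E_\xi f(\cdot;\xi)$ over $\mathbb R^d$, where $\nabla f=\mathbb E_\xi\nabla f(\cdot;\xi)$ and $f(\mathbf x_1)-\inf f\le\Delta$. Step $t$ independently draws a sample $f_t=f(\cdot;\xi_t)$ and a uniform unit vector $\mathbf u_t$, and forms

$$\mathbf g_t=\frac d\mu\big(f_t(\mathbf x_t+\mu\mathbf u_t)-f_t(\mathbf x_t)\big)\mathbf u_t .\tag{2}$$

Let $\mathcal F_t$ be generated by the draws up to step $t$, and put $\Gamma(\mathbf a,\mathbf u)=d\langle\mathbf a,\mathbf u\rangle\mathbf u$. If $\nabla f_t$ is $L$-Lipschitz, then

$$\|\mathbf g_t-\Gamma(\nabla f_t(\mathbf x_t),\mathbf u_t)\|\le\mu dL.\tag{3}$$

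For fixed $\mathbf a$,

$$\mathbb E\,\Gamma(\mathbf a,\mathbf u)=\mathbf a,\qquad \mathbb E\|\Gamma(\mathbf a,\mathbf u)\|^2=d\|\mathbf a\|^2,\qquad \mathbb E\|\Gamma(\mathbf a,\mathbf u)\|_\infty^2\le3\sqrt d\,\|\mathbf a\|^2.\tag{4}$$

The last bound follows from Cauchy–Schwarz, $\|\mathbf u\|_\infty^4\le\sum_iu_i^4$ and $\mathbb Eu_i^4\le3/d^2$.

### B. Two Probabilistic Tools

**T1** (Esseen [7]). Let $X_k$ be independent real random variables with independent copies $X_k'$. For every interval $I$ of length $s>0$,

$$\mathbb P\Big(\sum_kX_k\in I\Big)\le C_0\Big(\sum_k\mathbb E\min\{1,(X_k-X_k')^2/s^2\}\Big)^{-1/2}.$$

**T2** (chaining for VC classes [15, Sections 2.2 and 2.6]). Let $\mathcal I$ be a family of subsets of $\{1,\dots,d\}$ with VC dimension at most $n\ge1$. For independent uniform signs $\epsilon_i$ and any $\mathbf b\in\mathbb R^d$,

$$\mathbb E\max_{I\in\mathcal I}\Big(\sum_{i\in I}\epsilon_ib_i\Big)^2\le C_0n\|\mathbf b\|^2 .$$

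This is Dudley's entropy bound combined with the VC covering bound for the probability measure proportional to $b_i^2$.

## IV. ZO-AdaBound

Let $\mathrm{Clip}(x,a,b)=\min\{b,\max\{a,x\}\}$, and read $\alpha/0$ as $\infty$. On $\mathbb R^d$, with constant momentum, the algorithm of [4] is as follows.

**Algorithm 1** ZO-AdaBound

> Input: $\mathbf x_1$, numbers $\alpha_t>0$, $\beta_1,\beta_2\in[0,1)$, bound functions $0\le\eta_l\le\eta_u$ with $\eta_u>0$.
>
> Start from $\mathbf m_0=\mathbf v_0=0$. For $t=1,\dots,T$:
>
> 1. Compute $\mathbf g_t$ by (2).
> 2. $\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)\mathbf g_t$ and $\mathbf v_t=\beta_2\mathbf v_{t-1}+(1-\beta_2)\mathbf g_t^2$.
> 3. $\mathbf N_t=\mathrm{diag}(H_t(\mathbf v_t))$, where $H_t(v)=\mathrm{Clip}(\alpha_t/\sqrt v,\eta_l(t),\eta_u(t))/\sqrt t$.
> 4. $\mathbf x_{t+1}=\mathbf x_t-\mathbf N_t\mathbf m_t$.

First order AdaBound is the same recursion with $\mathbf g_t=\nabla f_t(\mathbf x_t)$. We write

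$$\ell_t=\frac{\eta_l(t)}{\sqrt t},\quad h_t=\frac{\eta_u(t)}{\sqrt t},\quad\delta_t=h_t-\ell_t,\quad\rho_t=\frac{\delta_t}{\ell_t},\quad\theta=1-\beta_2,\quad\omega_t=\max\Big\{\theta,\frac1t\Big\}\log^2\frac e\theta .$$

The output index $R\in\{1,\dots,T\}$ is drawn independently, with $\mathbb P(R=t)$ proportional to $\ell_t$.

The function $H_t$ decreases continuously from $h_t$ to $\ell_t$, and $\sqrt v\,H_t(v)$ is nondecreasing. Hence there is an atomless measure $\nu_t$ on $(0,\infty)$, of mass $\delta_t$, such that

$$H_t(v)=\ell_t+\int\mathbf 1\{v\le y\}\,\nu_t(dy),\qquad |H_t(v)-H_t(v')|\le h_t\frac{|\sqrt v-\sqrt{v'}|}{\max\{\sqrt v,\sqrt{v'}\}}.\tag{5}$$

## V. Convergence Analysis

We work under the following assumptions.

- **A1**: Every $f(\cdot;\xi)$ has an $L$-Lipschitz gradient.
- **A2**: At every $\mathbf x$, the covariance of $\nabla f(\mathbf x;\xi)$ has trace at most $\sigma^2$ and largest eigenvalue at most $\lambda$.
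- **A3**: The sequence $h_t$ is nonincreasing, and $Lh_1\le1$.

We may assume $\sigma^2\le d\lambda$. The gradient bound in [4] implies A2 with $\lambda=\sigma^2=d\kappa^2$. The constants $C,c$ depend at most on $\beta_1$, $\beta_2$ and an upper bound $\bar\rho$ for the $\rho_t$.

### A. Preliminary Lemmas

In this subsection $d\ge6$, and we drop the index $t$ from $H,\ell,h,\delta,\nu$. For $\mathbf a\in\mathbb R^d$ put $q_i=a_i/\|\mathbf a\|$, with $q_i=0$ if $\mathbf a=0$.

**Lemma 1.** *Let $\mathbf g=\Gamma(\mathbf a,\mathbf u)$. Then $g_i$ has the law of*

$$W(a_i+\|\mathbf a\|\cos\Phi),\tag{6}$$

*where $\Phi$ is a uniform angle and $W\ge0$ is independent of $\Phi$, with a nonincreasing density bounded by $1$. Moreover, there is a function $K:[-1,1]\times[0,\infty)\to[0,1]$, depending only on $d$, such that for all $s>0$,*

$$\mathbb E\big[g_i\mathbf 1\{g_i^2>s\}\big]=a_iK(q_i,\|\mathbf a\|^2/s),\qquad K(q,x)+|\partial_qK|+|x\,\partial_xK|\le C_0\min\{1,x\}.\tag{7}$$

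Averaging over the direction therefore only rescales each coordinate of $\mathbf a$.

**Lemma 2.** *For $b>0$ and $\mathbf z\in[0,\infty)^d$, let $P(\mathbf a,\mathbf z)=\mathbb E_{\mathbf u}[H(\mathbf z^2+b\mathbf g^2)\mathbf g]$, where $\mathbf g=\Gamma(\mathbf a,\mathbf u)$. Then $P_i=c_ia_i$, where*

$$c_i=\ell+\int_{y>z_i^2}\Big[1-K\Big(q_i,\frac{b\|\mathbf a\|^2}{y-z_i^2}\Big)\Big]\nu(dy)\in[\ell,h].\tag{8}$$

*In addition,*

$$\|P(\mathbf a,\mathbf z)-P(\mathbf a',\mathbf z')\|\le C_0h\big(\|\mathbf a-\mathbf a'\|+b^{-1/2}\|\mathbf z-\mathbf z'\|_\infty\big).\tag{9}$$

The next lemma is where the largest eigenvalue replaces the trace.

**Lemma 3.** *Let $\mathbf a$ be random with $\mathrm{Cov}(\mathbf a)\preceq\lambda\mathbf I$. Put $\gamma_i(s)=\mathrm{Cov}\big(a_i,K(q_i,\|\mathbf a\|^2/s)\big)$ and $D(s)=\mathbb E\min\{1,\|\mathbf a\|^4/s^2\}$. For every $s_*>0$,*

$$\sum_{i=1}^d\ \sup_{s_*/2\le s\le s_*}\gamma_i(s)^2\le C_0\lambda D(s_*).$$

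We can now describe the mean update when all samples are evaluated at one point.

**Lemma 4.** *Let $\mathbf g^{(0)},\dots,\mathbf g^{(N-1)}$ be independent copies of $\Gamma(\mathbf a,\mathbf u)$, where $\mathbf a$ is independent of $\mathbf u$ and $\mathrm{Cov}(\mathbf a)\preceq\lambda\mathbf I$. Let $\mathbf v=\sum_{k<N}\theta\beta_2^k(\mathbf g^{(k)})^2$, with $\beta_2>0$. For every $j<N$ there are $\bar{\mathbf c}\in[\ell,h]^d$ and $\mathbf e\in\mathbb R^d$ such that*

$$\mathbb E[H(\mathbf v)\mathbf g^{(j)}]=\bar{\mathbf c}\,\mathbb E\mathbf a+\mathbf e,\qquad\|\mathbf e\|\le C_0\delta\sqrt{\lambda\omega_N}.$$

### B. Unconstrained Nonconvex Optimization

To transfer Lemma 4 to the moving iterates, define $\nabla_t=\nabla f(\mathbf x_t)$ and

$$A_t=\|\nabla_t\|_{L^2},\qquad Q_t=dLh_t(\sigma^2+A_t^2)+\mu^2d^2L^2,\qquad E_t^2=\sum_{r=1}^t\frac{Q_r}{(t-r+1)^2}.$$

Then $\mu dL\le E_t$, and A3 gives

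$$\sum_{t\le T}h_tE_t^2\le2\sum_{t\le T}h_tQ_t.\tag{10}$$

**Lemma 5.** *Assume A1–A3. For $r\le t$, with $C$ depending only on $\beta_1$,*

$$\sqrt{Lh_r}\big(\|\mathbf g_r\|_{L^2}+\|\mathbf m_r\|_{L^2}\big)\le C(t-r+1)E_t,\tag{11}$$

$$L\|\mathbf x_{r+1}-\mathbf x_r\|_{L^2}\le C\sqrt{Lh_r}\,(t-r+1)E_t.\tag{12}$$

*Consequently, for $s\le t$ and $j=t-s$,*

$$|A_t-A_s|\le C(j+1)^2E_t,\qquad|\mathbb E\langle\nabla_t-\nabla_s,\mathbf N_t\mathbf g_s\rangle|\le C(j+1)^3h_tE_t^2.\tag{13}$$

**Lemma 6.** *Assume A1–A3, $d\ge6$, $\beta_1^2<\beta_2$, $\rho_t\le\bar\rho$ and $dLh_1\le\beta_2^{1/(2\theta)}$. Then*

$$\mathbb E\langle\nabla_t,\mathbf N_t\mathbf m_t\rangle\ge\tfrac12(1-\beta_1^t)\ell_tA_t^2-C_0\lambda\omega_t\rho_t^2\ell_t-Ch_tE_t^2 .$$

Our main result follows.

**Proposition 7.** *Assume A1–A3, $d\ge6$, $\beta_1^2<\beta_2<1$ and $\rho_t\le\bar\rho$ for all $t$. There are $c,C>0$, depending only on $\beta_1,\beta_2,\bar\rho$, such that if $dLh_1\le c$, then for all $T$, all $\mu>0$ and all sequences $\alpha_t>0$,*

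$$\mathbb E\|\nabla f(\mathbf x_R)\|^2\le C\,\frac{\Delta+dL\sigma^2\sum_{t\le T}h_t^2}{\sum_{t\le T}\ell_t}+C\mu^2d^2L^2+C_0\,\lambda\,\mathbb E\big[\omega_R\rho_R^2\big].\tag{14}$$

**Corollary 8.** *In Proposition 7, take $\eta_u(t)=h\sqrt t$ and $\eta_l(t)=\eta_u(t)/(1+\rho)$, with*

$$h=\min\Big\{\frac c{dL},\sqrt{\frac{\Delta}{dL\sigma^2T}}\Big\},\qquad\mu^2\le\frac{\Delta}{dLT}.$$

*Then (1) holds for all $T\ge\theta^{-1}\log(e/\theta)$.*

**Remark 1.** If $\sigma=0$, then (1) gives an $\epsilon$-stationary point from $O(dL\Delta/\epsilon^2)$ function values, for any fixed $\rho$. Xia and Yuan [16] prove that every randomized algorithm needs this many when $\epsilon^2\le c_0L\Delta$ and $d\ge C_0(L\Delta/\epsilon^2)\log(2+L\Delta/\epsilon^2)$. For isotropic noise, where $\lambda=\sigma^2/d$, an interval of fixed relative width costs only a constant factor until $T$ reaches order $d^3L\Delta/\sigma^2$.

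The condition $\beta_1^2<\beta_2$ is standard for Adam, but [4] does not impose it. Under a gradient bound it can be removed, and the cost of the clip remains dimension-free.

**Proposition 9.** *Assume A1, A3 and $\mathbb E\|\nabla f(\mathbf x;\xi)\|^2\le G^2$ for all $\mathbf x$. For every $d\ge1$, all $\beta_1,\beta_2\in[0,1)$ and all $0\le\eta_l\le\eta_u$, with $C$ depending only on $\beta_1$,*

$$\sum_{t\le T}h_tA_t^2\le C\Big(\Delta+dLG^2\sum_{t\le T}h_t^2+\mu^2d^2L^2\sum_{t\le T}h_t+G^2\sum_{t\le T}\frac{\delta_t^2}{h_t}\Big).\tag{15}$$

**Remark 2.** The quantity bounded in [4] is at most $1/T$ times the left side of (15). Under the assumptions there, with $\eta_l$ nondecreasing, we can take $G^2=d\kappa^2$, and $\sum_t\delta_t^2/h_t\le\sum_t\delta_t\le M$. The clip term $dM\kappa G_{zo}$ thus becomes at most $dM\kappa^2$. This saves a factor of order $d^{3/2}$ in the worst case, since an entry of $\Gamma(\mathbf a,\mathbf u)$ can reach $d\|\mathbf a\|/2$. Proposition 7 further replaces $G^2$ in the clip term by $\lambda\omega_t$.

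### C. Lower Bounds

**Proposition 10.** *Let $d\ge1$, $\lambda>0$ and $\beta_1^2<\beta_2<1$. Assume A3 and*

$$9\sqrt\lambda\,\eta_u(t)\le\alpha_t\le18\sqrt\lambda\,\eta_l(t)\ \text{ for all }t,\qquad L\sum_{T/2<t\le T}\ell_t\ge1 .$$

*Put $\hat\rho_T=\sum_{t\le T/2}(1-\beta_1^t)\delta_t\big/\sum_{t\le T}\ell_t$.*

*(a) There is a quadratic problem satisfying A1 and A2 with $\sigma^2=\lambda$ on which ZO-AdaBound, started at a minimizer, has*

$$\|\nabla f(\mathbf x_R)\|_{L^2}\ge c_0\sqrt{\lambda\theta}\,\hat\rho_T-L\mu .$$

*(b) There is a quadratic problem satisfying A1 and A2 with $\sigma^2=d\lambda$ on which first order AdaBound, started at the minimizer, has*

$$\mathbb E\|\nabla f(\mathbf x_R)\|^2\ge c_0\,d\lambda\theta\,\hat\rho_T^{\,2}.$$

The condition on $\alpha_t$ places the clip at the scale of the noise. It can be met whenever $\rho_t\le1$. In the next two remarks, assume $\rho_t\le1$ and the hypotheses of Proposition 7, and let $\mu=O(T^{-1/2})$.

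**Remark 3.** Let $\eta_l<\eta_u$ be constant, so that $\hat\rho_T\to\rho/\sqrt2$. The worst limiting error of ZO-AdaBound, over problems and over $\alpha_t$, lies between

$$c_0\lambda\rho^2\theta\qquad\text{and}\qquad C_0\lambda\rho^2\theta\log^2(e/\theta).$$

On the problem in (b), the upper bound holds for every choice of $\alpha_t$, while first order AdaBound with the stated $\alpha_t$ has limiting error at least $c_0d\lambda\rho^2\theta$.

**Remark 4.** Suppose that $\eta_l,\eta_u$ tend to a common positive limit and that $\rho_t$ has order $t^{-p}$. For $p\ge1/4$, (14) is $O(T^{-1/2}\log T)$. For $0<p<1/4$, Propositions 7 and 10 show that the worst error has order exactly $T^{-2p}$. The critical exponent is therefore $1/4$, whereas the summability condition in [4] requires $p>1/2$.

## VI. Conclusions and Future Work

The error of ZO-AdaBound is bounded by the ZO-SGD rate plus one term, which is set by the noisiest direction and the squared relative width of the clip. For fixed $\beta_2$ and $\rho\le1$, this term is tight up to a constant.

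The factor $\log^2(e/\theta)$ still separates our two bounds, and we have not optimized the dependence of $C$ on $\beta_2$. Proposition 10 concerns these two algorithms only: under A1, variance reduction with more evaluations per sample has a better dependence on $T$ [8]. We leave open whether (14) extends to constrained problems or to $\eta_l=0$.

## Appendix

### A. Proof of Lemma 1

*Proof.* The case $\mathbf a=0$ is trivial. Otherwise choose a plane containing $\mathbf a$ and the $i$th axis, and let $\vartheta$ be the angle from this axis to $\mathbf a$. The projection of $\mathbf u$ onto the plane has polar coordinates $(S,\varphi)$ and planar density proportional to $(1-S^2)_+^{(d-4)/2}$. We have

$$g_i=d\|\mathbf a\|S^2\cos\varphi\cos(\varphi-\vartheta)=\tfrac12dS^2\big(a_i+\|\mathbf a\|\cos(2\varphi-\vartheta)\big).$$

This proves (6) with $W=dS^2/2$, which has mean $1$ and density

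$$\psi(w)=\frac{d-2}{d}\Big(1-\frac{2w}d\Big)_+^{(d-4)/2},\qquad w\ge0.$$

Since $d\ge6$, the function $\psi$ is Lipschitz, and both $\psi$ and $|\psi'|$ are at most $e^{3-w}$. Put $\chi(w)=-w\,(w\psi(w))'$. Then $\int_0^\infty\chi=\mathbb EW=1$ and $|\chi(w)|\le C_0w(1+w)e^{-w}$.

For bounded measurable $\phi$, let $F(y)=\mathbb E[Wy\,\phi(W^2y^2)]$. For $y>0$, differentiating $F(y)=\int_0^\infty z\phi(z^2)\psi(z/y)\,dz/y$ gives

$$F'(y)=\int_0^\infty\phi(w^2y^2)\chi(w)\,dw.$$

The function $F$ is odd and Lipschitz, and $\mathbb EF(\|\mathbf a\|\cos\Phi)=0$. Let $U$ be an independent uniform variable on $[0,1]$, and put $Y_q=qU+\cos\Phi$. Integrating $F'$ from $\|\mathbf a\|\cos\Phi$ to $a_i+\|\mathbf a\|\cos\Phi$ gives

$$\mathbb E[g_i\phi(g_i^2)]=a_i\,\mathbb E\int_0^\infty\phi\big(w^2\|\mathbf a\|^2Y_{q_i}^2\big)\chi(w)\,dw.\tag{16}$$

The identity in (7) therefore holds with

$$K(q,x)=\mathbb EJ(\sqrt x\,|Y_q|),\qquad J(y)=\int_{1/y}^\infty\chi(w)\,dw,\qquad J(0)=0.$$

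*Derivative bounds.* We have $|J'(y)|=|\chi(1/y)|/y^2\le C_0\min\{y,y^{-3}\}$, so $|J(y)|+|yJ'(y)|\le C_0\min\{1,y^2\}$. Since $|Y_q|\le2$, this bounds $|K|$ and $|x\partial_xK|$ as claimed. It also gives

$$|\partial_qK|\le\sqrt x\,\mathbb E\big|J'(\sqrt x\,|Y_q|)\big|\le C_0x.$$

The density of $Y_q$ is at most $4$ on $[-\frac14,\frac14]$. Indeed, if $|q|\ge\frac14$, then $qU$ has density at most $4$. If $|q|<\frac14$, use that $\cos\Phi$ has density at most $1$ on $[-\frac12,\frac12]$. Now split the last expectation at $|Y_q|=\frac14$. Using $\int|J'|\le C_0$ on the inner part and $|yJ'(y)|\le C_0$ on the outer part gives $|\partial_qK|\le C_0$.

*The range of $K$.* Let $0<|q_i|<1$ and $(X,X')=(u_i,\langle\mathbf a,\mathbf u\rangle/\|\mathbf a\|)$. The density of this pair is a nonincreasing function of

$$S^2=\frac{X^2+X'^2-2q_iXX'}{1-q_i^2}.$$

Of the two points $(X,\pm X')$, the one whose coordinates have a product with the sign of $q_i$ thus has at least the density of the other. Since $g_i=d\|\mathbf a\|XX'$, we get $a_i\mathbb E[g_i\phi(g_i^2)]\ge0$ for every $\phi\ge0$. Taking $\phi=\mathbf 1_{(s,\infty)}$ and $\phi=\mathbf 1_{[0,s]}$ shows that $0\le K\le1$. Continuity in $q$ covers $q\in\{0,\pm1\}$. □

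### B. Proof of Lemma 2

*Proof.* By (16), $P_i=c_ia_i$ with

$$c_i=\mathbb E\int_0^\infty H\big(z_i^2+bw^2\|\mathbf a\|^2Y_{q_i}^2\big)\chi(w)\,dw.\tag{17}$$

Substituting (5) gives (8).

Let $\mathbf a\ne0$. The gradients of $q_i$ and $\log\|\mathbf a\|^2$ have norm at most $2/\|\mathbf a\|$. Hence (7) and (8) give $\|\nabla_{\mathbf a}c_i\|\le C_0\delta/\|\mathbf a\|$. The Jacobian of $P$ in $\mathbf a$ then has norm at most

$$h+\Big(\sum_ia_i^2\|\nabla_{\mathbf a}c_i\|^2\Big)^{1/2}\le C_0h.$$

As $P$ is continuous at $\mathbf a=0$, it is $C_0h$-Lipschitz in $\mathbf a$.

By (5), $|\partial_zH(z^2+y^2)|\le hz/(z^2+y^2)$. For $B>0$, splitting at $|Y_q|=\frac14$ as before gives

$$\mathbb E\frac{z}{z^2+B^2Y_q^2}\le\frac{4\pi+2}{B}.$$

Apply this in (17) with $B=\sqrt b\,w\|\mathbf a\|$. Since $\int|\chi(w)|\,dw/w\le C_0$, we get $|\partial_{z_i}c_i|\le C_0h/(\sqrt b\,\|\mathbf a\|)$. Multiplying by $|a_i|$ and summing squares proves (9). □

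### C. Proof of Lemma 3

*Proof.* For any scalar random variable $Z$, testing against unit vectors gives

$$\|\mathrm{Cov}(\mathbf a,Z)\|\le\sqrt\lambda\,\|Z\|_{L^2}.\tag{18}$$

Let $Z_s=K(0,\|\mathbf a\|^2/s)$. For $s\in[s_*/2,s_*]$, (7) and $\mathrm{Var}(a_i)\le\lambda$ give

$$\big(\gamma_i(s)-\mathrm{Cov}(a_i,Z_s)\big)^2\le C_0\lambda\,\mathbb E\big[q_i^2\min\{1,\|\mathbf a\|^4/s_*^2\}\big].$$

The right side does not depend on $s$. Its sum over $i$ is at most $C_0\lambda D(s_*)$, because $\sum_iq_i^2\le1$. Next,

$$\sup_s|\mathrm{Cov}(a_i,Z_s)|\le|\mathrm{Cov}(a_i,Z_{s_*})|+\int_{s_*/2}^{s_*}|\mathrm{Cov}(a_i,s\,\partial_sZ_s)|\,\frac{ds}s .$$

The variables $Z_s$ and $s\,\partial_sZ_s$ do not depend on $i$, and by (7) their $L^2$ norms are at most $C_0\sqrt{D(s_*)}$. Minkowski's inequality over $i$ and (18) finish the proof. □

### D. Proof of Lemma 4

*Proof.* Write $\mathbf g^{(j)}=\Gamma(\mathbf a,\mathbf u)$, $b=\theta\beta_2^j$ and $\mathbf V=\mathbf v-b(\mathbf g^{(j)})^2$. Then $\mathbf V$ is independent of $(\mathbf a,\mathbf u)$. Lemma 2 with $\mathbf z=\sqrt{\mathbf V}$ gives the stated decomposition, with $\bar c_i=\mathbb Ec_i$ and

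$$e_i=\mathrm{Cov}(a_i,c_i)=-\int\mathbb E\Big[\mathbf 1\{V_i<y\}\,\gamma_i\Big(\frac{y-V_i}b\Big)\Big]\nu(dy).$$

Fix $y>0$. For integers $m\ge0$ put

$$s_m=2^{-m}y/b,\qquad\pi_m=\max_i\mathbb P\big((1-2^{-m})y\le V_i<y\big).$$

Split the expectation according to which interval $(s_m/2,s_m]$ contains $(y-V_i)/b$. By Lemma 3, the vector of integrands has norm at most $C_0\sqrt\lambda\sum_m\pi_m\sqrt{D(s_m)}$. Since $\nu$ has mass $\delta$, it suffices to prove

$$\sum_{m\ge0}\pi_m\sqrt{D(s_m)}\le C_0\sqrt{\omega_N}.\tag{19}$$

Fix $i$ and write $V_i=\sum_{k\ne j}X_k$, where $X_k=\theta\beta_2^k(g_i^{(k)})^2$.

*A bound for every scale.* Let $n=\min\{N,1/(2\theta)\}$. We claim that

$$\pi_m\sqrt{D(s_m)}\le C_0/\sqrt n.\tag{20}$$

This is trivial if $n<2$. Otherwise at least $n/2$ indices $k\ne j$ satisfy $k<n$, and for these $\beta_2^k\ge1-k\theta\ge\frac12$.

Let $g,g'$ be independent copies of $g_i^{(k)}$. Condition on $g'$ and on the vector $\mathbf a$ that defines $g$. By (6), with probability at least $\frac13$ we have $g^2=BW^2$ with $B\ge\|\mathbf a\|^2/4$. Since $W$ has density at most $1$, the variable $W^2$ lies in any given interval of length $\frac14$ with probability at most $\frac12$. Thus $|g^2-g'^2|\ge\|\mathbf a\|^2/32$ with conditional probability at least $\frac16$. For the indices above, it follows that

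$$\mathbb E\min\Big\{1,\frac{(X_k-X_k')^2}{(\theta s_m)^2}\Big\}\ge c_0D(s_m).$$

The interval in the definition of $\pi_m$ has length $bs_m\le\theta s_m$, so T1 gives (20).

*A bound for small scales.* We claim that for $m\ge1$,

$$\pi_m\le6\cdot2^{-m/3}/\theta.\tag{21}$$

Rescale so that $y=1$. Put $\zeta=2^{-m/3}$ and $\mathcal E=\{1-\zeta^3\le V_i<1\}$.

The terms below $\zeta$ in a geometric sequence of ratio $\beta_2$ sum to at most $\zeta/\theta$. The $g_i^{(k)}$ are identically distributed, so $\sum_k\mathbb E[X_k\mathbf 1\{X_k<\zeta\}]\le\zeta/\theta$. Since $V_i\ge\frac12$ on $\mathcal E$, Markov's inequality gives

$$\mathbb P(\mathcal E,\ X_k<\zeta\text{ for all }k\ne j)\le2\zeta/\theta.$$

By (6), each $X_k$ is a mixture of multiples of $W^2$, so it has a nonincreasing density on $(0,\infty)$. Condition on the other summands. The event $\mathcal E\cap\{X_k\ge\zeta\}$ requires their sum to be at most $1-\zeta$, and it confines $X_k$ to a subinterval of $[\zeta,\infty)$ of length at most $\zeta^3$. Comparing this interval with $[\zeta/2,\zeta]$ gives

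$$\mathbb P(\mathcal E,\ X_k\ge\zeta)\le2\zeta^2\,\mathbb P(X_k\ge\zeta/2,\ V_i\le1).$$

When $V_i\le1$, at most $2/\zeta$ summands reach $\zeta/2$. The last bound therefore sums over $k$ to at most $4\zeta$, which proves (21).

Use (20) for $m\le\lceil6\log_2(1/\theta)\rceil$. By (21) and $D\le1$, the remaining terms sum to at most $C_0\theta$. This proves (19). □

### E. Proof of Lemma 5

*Proof.* All second moments are finite, by induction from A1, A2, (3) and (4). These facts and A3 also give

$$Lh_r\mathbb E\|\mathbf g_r\|^2\le2Q_r\le2(t-r+1)^2E_t^2 .$$

Since $\mathbf m_r=\sum_{k<r}(1-\beta_1)\beta_1^k\mathbf g_{r-k}$ and $h_r\le h_{r-k}$, we obtain (11). Then (12) follows from $\|\mathbf x_{r+1}-\mathbf x_r\|\le h_r\|\mathbf m_r\|$. Summing (12) gives

$$L\|\mathbf x_r-\mathbf x_s\|_{L^2}\le C\sqrt{Lh_s}\,(j+1)^2E_t\qquad(s\le r\le t).\tag{22}$$

With $Lh_s\le1$, this proves the first part of (13). For the second, use Cauchy–Schwarz, (22), and (11) for $\mathbf g_s$. □

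### F. Proof of Lemma 6

*Proof.* Fix $t$ and drop it from $H,\ell,h,\delta,\omega,A,E$. Fix $s\le t$, and put $j=t-s$ and $b=\theta\beta_2^j$. We first prove

$$\mathbb E\langle\nabla_t,\mathbf N_t\mathbf g_s\rangle\ge\ell A^2-C_0\delta\sqrt{\lambda\omega}\,A-C(j+1)^4\beta_2^{-j/2}E\big(hA+hE+\delta\sqrt\lambda\big).\tag{23}$$

*The freezing time.* Let $\tau$ be the smallest $r\in\{1,\dots,s\}$ with

$$Lh_r\le\beta_2^{(s-r)/2}.\tag{24}$$

By monotonicity, (24) holds for $\tau\le r\le s$ and fails for $r<\tau$. The bound on $h_1$ makes it hold whenever $s-r\le1/\theta$. Hence $N=t-\tau+1\ge\min\{t,1/\theta\}$, and $\omega_N\le\omega$.

For $\tau\le r\le s$, (24) and $Lh_r\le1/d$ give $\sqrt{Lh_r}\le d^{-1/4}\beta_2^{(s-r)/8}$. Summing (12) yields

$$L\|\mathbf x_r-\mathbf x_\tau\|_{L^2}\le Cd^{-1/4}(j+1)E\qquad(\tau\le r\le s).\tag{25}$$

By (13) and (25), both $A_s$ and $A_\tau$ are within $C(j+1)^2E$ of $A$.

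*Two comparison sequences.* For $r\le t$ define

$$\mathbf g_r'=\begin{cases}\mathbf g_r&r<s,\\ \Gamma(\nabla f_r(\mathbf x_s),\mathbf u_r)&r\ge s,\end{cases}\qquad\mathbf g_r''=\begin{cases}0&r<\tau,\\ \Gamma(\nabla f_r(\mathbf x_\tau),\mathbf u_r)&r\ge\tau.\end{cases}$$

Let $\mathbf v'=\sum_{r\le t}\theta\beta_2^{t-r}(\mathbf g_r')^2$ and $\mathbf p'=H(\mathbf v')\mathbf g_s'$. Define $\mathbf v''$ and $\mathbf p''$ in the same way, and put $\mathbf p=\mathbf N_t\mathbf g_s$. Then

$$\begin{aligned}\mathbb E\langle\nabla_t,\mathbf p\rangle={}&\mathbb E\langle\nabla_t-\nabla_s,\mathbf p\rangle+\mathbb E\langle\nabla_s,\mathbf p-\mathbf p'\rangle+\mathbb E\langle\nabla_s,\mathbf p'-\mathbf p''\rangle\\&+\mathbb E\langle\nabla_s-\nabla_\tau,\mathbf p''\rangle+\mathbb E\langle\nabla_\tau,\mathbf p''\rangle\\=:{}&I_1+I_2+I_3+I_4+I_5 .\end{aligned}$$

The term $I_1$ is bounded in (13).

*The term $I_2$.* By (5) and $\mathbf v'\ge b(\mathbf g_s')^2$,

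$$\|\mathbf p-\mathbf p'\|\le h\|\mathbf g_s-\mathbf g_s'\|+hb^{-1/2}\|\sqrt{\mathbf v_t}-\sqrt{\mathbf v'}\|.$$

The triangle inequality for a weighted Euclidean norm gives, in every coordinate,

$$(\sqrt{\mathbf v_t}-\sqrt{\mathbf v'})^2\le\sum_r\theta\beta_2^{t-r}(\mathbf g_r-\mathbf g_r')^2.\tag{26}$$

For $r\ge s$, the direction $\mathbf u_r$ is independent of $(\xi_r,\mathbf x_r,\mathbf x_s)$. So A1, (3), (4), (22) and $dLh_s\le1$ give

$$\|\mathbf g_r-\mathbf g_r'\|_{L^2}\le\mu dL+\sqrt d\,L\|\mathbf x_r-\mathbf x_s\|_{L^2}\le C(j+1)^2E.$$

Hence $|I_2|\le C(j+1)^2\beta_2^{-j/2}hEA_s$.

*The term $I_3$.* Put $\mathbf z'=(\mathbf v'-b(\mathbf g_s')^2)^{1/2}$, and define $\mathbf z''$ likewise. None of $\mathbf z',\mathbf z'',\mathbf x_s,\mathbf x_\tau$ depends on $\mathbf u_s$. Integrating over $\mathbf u_s$ therefore replaces $\mathbf p'$ by $P(\nabla f_s(\mathbf x_s),\mathbf z')$ and $\mathbf p''$ by $P(\nabla f_s(\mathbf x_\tau),\mathbf z'')$. As in (26),

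$$\mathbb E\|\mathbf z'-\mathbf z''\|_\infty^2\le\sum_{r\ne s}\theta\beta_2^{t-r}\,\mathbb E\|\mathbf g_r'-\mathbf g_r''\|_\infty^2 .$$

For $r\ge\tau$, (3), (4) and (25) give

$$\mathbb E\|\mathbf g_r'-\mathbf g_r''\|_\infty^2\le2\mu^2d^2L^2+6\sqrt d\,L^2\,\mathbb E\|\mathbf x_{\min\{r,s\}}-\mathbf x_\tau\|^2\le C(j+1)^2E^2 .$$

For $r<\tau$, the failure of (24) and (11) give

$$\beta_2^{t-r}\mathbb E\|\mathbf g_r\|^2\le\beta_2^{(s-r)/2}Lh_r\mathbb E\|\mathbf g_r\|^2\le C\beta_2^{(s-r)/2}(t-r+1)^2E^2 .$$

Summing, we get $\mathbb E\|\mathbf z'-\mathbf z''\|_\infty^2\le C(j+1)^2E^2$. Now (9) and (25) give $|I_3|\le C(j+1)\beta_2^{-j/2}hEA_s$.

*The term $I_4$.* Let $\mathbf a=\nabla f_s(\mathbf x_\tau)$. By Lemma 2, for a random $\mathbf c\in[\ell,h]^d$,

$$P(\mathbf a,\mathbf z'')=\mathbf c\,\nabla_\tau+(\mathbf c-\ell)(\mathbf a-\nabla_\tau)+\ell(\mathbf a-\nabla_\tau).$$

The last summand has mean zero given $\mathcal F_{s-1}$. Thus $\|\mathbb E[\mathbf p''\mid\mathcal F_{s-1}]\|\le h\|\nabla_\tau\|+\delta\sigma$, and by (25),

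$$|I_4|\le C(j+1)hEA_\tau+\delta\sigma\|\nabla_s-\nabla_\tau\|_{L^2}.$$

By (12),

$$\sigma\|\nabla_s-\nabla_\tau\|_{L^2}\le C(j+1)E\sum_{k=1}^{s-\tau}k\,\sigma\sqrt{Lh_{s-k}}.$$

We split this sum at $k=d^{1/6}$.

- For $k\le d^{1/6}$, we have $\sigma\sqrt{Lh_{s-k}}\le\sqrt{Q_{s-k}/d}\le2(j+1)kE/\sqrt d$. These terms sum to at most $2(j+1)E$.
- For $k>d^{1/6}$, (24) gives $\sigma\sqrt{Lh_{s-k}}\le\sqrt{d\lambda}\,\beta_2^{k/4}\le k^3\beta_2^{k/4}\sqrt\lambda$. These terms sum to at most $C\sqrt\lambda$.

Since $\delta\le h$, we obtain $|I_4|\le C(j+1)^2E(hA_\tau+hE+\delta\sqrt\lambda)$.

*The term $I_5$.* Given $\mathcal F_{\tau-1}$, the vectors $\mathbf g''_t,\dots,\mathbf g''_\tau$ satisfy the hypotheses of Lemma 4 with $\mathbb E\mathbf a=\nabla_\tau$. Therefore

$$I_5\ge\ell A_\tau^2-C_0\delta\sqrt{\lambda\omega}\,A_\tau.$$

Replace $A_s$ and $A_\tau$ by $A$ in these five bounds, using $A_\tau^2\ge A^2-2A|A-A_\tau|$ and $\omega\le C$. This proves (23).

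Finally, multiply (23) by $(1-\beta_1)\beta_1^j$ and sum over $0\le j<t$. The series $\sum_j(j+1)^4(\beta_1/\sqrt{\beta_2})^j$ converges, so

$$\mathbb E\langle\nabla_t,\mathbf N_t\mathbf m_t\rangle\ge(1-\beta_1^t)\big(\ell A^2-C_0\delta\sqrt{\lambda\omega}\,A\big)-CE\big(hA+hE+\delta\sqrt\lambda\big).$$

Since $h\le(1+\bar\rho)\ell$ and $\omega\ge\theta$, Young's inequality gives, with $C'=C'(\beta_1,\beta_2,\bar\rho)$,

$$\begin{aligned}C_0\delta\sqrt{\lambda\omega}\,A&\le\tfrac14\ell A^2+C_0^2\lambda\omega\delta^2/\ell,\\ ChEA&\le\tfrac14(1-\beta_1)\ell A^2+C'hE^2,\\ CE\delta\sqrt\lambda&\le\lambda\omega\delta^2/\ell+C'hE^2 .\end{aligned}$$

The lemma follows because $\delta^2/\ell=\rho_t^2\ell$. □

### G. Proof of Proposition 7 and Corollary 8

*Proof.* All sums run over $t\le T$. Smoothness and (11) give

$$\sum_t\mathbb E\langle\nabla_t,\mathbf N_t\mathbf m_t\rangle\le\Delta+\frac L2\sum_th_t^2\,\mathbb E\|\mathbf m_t\|^2\le\Delta+C\sum_th_tE_t^2.\tag{27}$$

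Smoothness also gives $A_1^2\le2L\Delta$, and (13) gives $A_t\le A_1+Ct^2E_t$. Since $Lh_t\le1$,

$$\sum_t\beta_1^th_tA_t^2\le C\Delta+C\sum_th_tE_t^2.\tag{28}$$

Take $c\le\beta_2^{1/(2\theta)}$. Combining Lemma 6 with (27), (28) and (10) yields

$$\sum_t\ell_tA_t^2\le C\Delta+C\sum_t\big(dLh_t^2(\sigma^2+A_t^2)+\mu^2d^2L^2h_t\big)+C_0\lambda\sum_t\omega_t\rho_t^2\ell_t ,$$

where $C$ does not depend on $c$. Decrease $c$ until $Cc(1+\bar\rho)\le\frac12$. The terms containing $A_t^2$ on the right are then at most half of the left side. Moving them over and dividing by $\sum_t\ell_t$ proves (14).

In Corollary 8 the index $R$ is uniform, and

$$\frac1T\sum_t\max\{\theta,1/t\}\le\theta+\frac{\log(e/\theta)}T\le2\theta.$$

Substituting $h$ and $\mu$ into (14) gives (1). □

### H. Proof of Proposition 9

*Proof.* A2 holds with $\sigma^2=\lambda=G^2$, and $A_t\le G$. Lemma 5, (27) and (28) use only A1–A3, with constants depending only on $\beta_1$.

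Fix $s\le t$ and put $j=t-s$. Each $\mathbf g_r$ is parallel to $\mathbf u_r$, so

$$v_{t,i}=\beta_2^{j+1}v_{s-1,i}+\sum_{r=s}^t\theta\beta_2^{t-r}\|\mathbf g_r\|^2u_{r,i}^2 .$$

The coefficients in this expression are random, but they are the same for all $i$. Let $\mathcal I$ be the family of index sets cut out by halfspaces from the $d$ points

$$(v_{s-1,i},u_{s,i}^2,\dots,u_{t,i}^2)\in\mathbb R^{j+2}.$$

It has VC dimension at most $j+3$, and it contains $\{i:v_{t,i}>y\}$ for every $y$. By (5), $h_t-H_t(v)=\int\mathbf 1\{v>y\}\nu_t(dy)$. Hence

$$|\langle\nabla_s,(h_t\mathbf I-\mathbf N_t)\mathbf g_s\rangle|\le\delta_t\|\mathbf g_s\|Z,\qquad Z=\max_{I\in\mathcal I}\Big|\sum_{i\in I}\nabla_{s,i}u_{s,i}\Big|.$$

Condition on $\mathcal F_{s-1}$, on all $|u_{s,i}|$, and on $\mathbf u_{s+1},\dots,\mathbf u_t$. This fixes $\mathcal I$ and $\nabla_s$, while the signs of the $u_{s,i}$ remain independent and uniform. By T2,

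$$\mathbb EZ^2\le C_0(j+3)\,\mathbb E\sum_i\nabla_{s,i}^2u_{s,i}^2=C_0(j+3)A_s^2/d.$$

By (3) and (4), $\|\mathbf g_s\|_{L^2}\le\sqrt d\,G+E_t$ and $\mathbb E\langle\nabla_s,\mathbf g_s\rangle\ge A_s^2-A_sE_t$. Cauchy–Schwarz and (13) now give

$$\mathbb E\langle\nabla_t,\mathbf N_t\mathbf g_s\rangle\ge h_tA_t^2-C(j+1)^3(h_tE_t+\delta_tG)(A_t+E_t).$$

Sum with the weights $(1-\beta_1)\beta_1^j$ and apply Young's inequality to get

$$\mathbb E\langle\nabla_t,\mathbf N_t\mathbf m_t\rangle\ge\tfrac12(1-\beta_1^t)h_tA_t^2-CG^2\delta_t^2/h_t-Ch_tE_t^2 .$$

Then (15) follows from (27), (28), (10) and $Q_t\le2dLh_tG^2+\mu^2d^2L^2$. □

### I. Proof of Proposition 10

*Proof.* The condition on $\alpha_t$ implies $h_t\le2\ell_t$ and

$$H_t(v)=h_t\ \text{ for }v\le81\lambda,\qquad H_t(v)=\ell_t\ \text{ for }v\ge324\lambda.\tag{29}$$

Put $B=72\sqrt{\lambda/\theta}$. Let $\xi=B$ with probability $\lambda/(\lambda+B^2)$, and $\xi=-\lambda/B$ otherwise. Then $\xi$ has mean $0$ and variance $\lambda$.

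(a) Let $f(\mathbf x;\xi)=\frac L2y^2+\xi y$, where $y$ is the first coordinate of $\mathbf x$, and start at $\mathbf x_1=0$. Write $y_t,g_t,m_t,v_t$ for first coordinates, so that $A_t=L\|y_t\|_{L^2}$. The variable $X_t=du_{t,1}^2$ satisfies $\mathbb EX_t=1$, $\mathbb EX_t^2\le3$ and $\mathbb EX_t^3\le15$. By (2),

$$g_t=\big(\xi_t+Ly_t+\tfrac12L\mu u_{t,1}\big)X_t.$$

Let $m_t^0,v_t^0$ be the moving averages formed from $g_t^0=\xi_tX_t$. Then

$$\varepsilon_t:=\|g_t-g_t^0\|_{L^2}\le2(A_t+L\mu).$$

*The drift at the minimizer.* Fix $j<t$, and put $b=\theta\beta_2^j$, $X=X_{t-j}$ and $V=v_t^0-b(g_{t-j}^0)^2$. Averaging over $\xi_{t-j}$ gives

$$-\mathbb E[H_t(v_t^0)g^0_{t-j}]=\frac{\lambda B}{\lambda+B^2}\,\mathbb E\Big[X\Big(H_t\big(V+b\lambda^2X^2/B^2\big)-H_t\big(V+bB^2X^2\big)\Big)\Big].\tag{30}$$

The integrand is nonnegative, and the prefactor is at least $\sqrt{\lambda\theta}/144$.

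Suppose that $\beta_1^j\ge\frac12$, so that $b\ge\theta/4$. Consider the probability measure $X\,d\mathbb P$. Under it, $X\ge\frac12$ with probability at least $\frac12$, and on this event $bB^2X^2\ge324\lambda$. Also, $V+b\lambda^2X^2/B^2$ has mean at most $3\lambda+15\lambda$, so it exceeds $81\lambda$ with probability at most $\frac29$. By (29), the expectation on the right of (30) is at least $\delta_t/4$.

The indices $j<t$ with $\beta_1^j\ge\frac12$ carry total momentum weight at least $(1-\beta_1^t)/2$. Therefore

$$-\mathbb E[H_t(v_t^0)m_t^0]\ge c_0\sqrt{\lambda\theta}\,(1-\beta_1^t)\delta_t.\tag{31}$$

*Comparison with the true update.* By (5) and (29), $H_t$ is Lipschitz in $\sqrt v$ with constant $h_t/(9\sqrt\lambda)$. Also $\|m_t^0\|_{L^2}\le\sqrt{3\lambda}$. Jensen's inequality, Cauchy–Schwarz and the inequality used in (26) give

$$\mathbb E|H_t(v_t)m_t-H_t(v_t^0)m_t^0|\le h_t\sum_{k=1}^2\Big(\sum_{j<t}(1-\beta_k)\beta_k^j\varepsilon_{t-j}^2\Big)^{1/2}.$$

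Put $\Lambda=\sum_{t\le T}\ell_t$ and $\bar A=\|\nabla f(\mathbf x_R)\|_{L^2}$. By Cauchy–Schwarz and the monotonicity of $h_t$, these errors sum over $t\le T$ to at most

$$2\Big(\sum_{t\le T}h_t\Big)^{1/2}\Big(\sum_{t\le T}h_t\varepsilon_t^2\Big)^{1/2}\le8\Lambda(\bar A+L\mu).$$

Together with (31), this shows that for every integer $T'\in(T/2,T]$,

$$\mathbb Ey_{T'}\ge c_0\sqrt{\lambda\theta}\,\hat\rho_T\Lambda-8\Lambda(\bar A+L\mu).$$

Choose $T'$ to minimize $A_{T'}$ in this range. Since $L\sum_{T/2<t\le T}\ell_t\ge1$, we have $A_{T'}^2\le L\Lambda\bar A^2\le L^2\Lambda^2\bar A^2$. Hence $\mathbb Ey_{T'}\le A_{T'}/L\le\Lambda\bar A$. Comparing the two bounds on $\mathbb Ey_{T'}$ proves (a).

(b) Let $f(\mathbf x;\boldsymbol\xi)=\frac L2\|\mathbf x\|^2+\langle\boldsymbol\xi,\mathbf x\rangle$, where the entries of $\boldsymbol\xi$ are independent copies of $\xi$. The covariance of the sample gradient is $\lambda\mathbf I$. Each coordinate of first order AdaBound follows the scalar recursion in (a) with $X_t=1$ and $\mu=0$. Squaring the bound from (a) and adding over the $d$ coordinates proves (b). □
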